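\documentclass[10pt]{article}
\usepackage[a4paper,margin=32mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\GD}{\Gamma_{\mathrm{Dir}}}
\newcommand{\Ha}{\mathcal{H}^{N-1}}
\newcommand{\Ok}{\mathcal{O}_\kappa}
\newcommand{\dx}{\,\mathrm{d}x}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}

\title{On the existence of optimal elastic shapes\\ among uniformly Gromov hyperbolic domains}
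\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the optimal design of a clamped linearly elastic body in $\R^N$, $N\ge2$, whose moving boundary is loaded through an upper regular measure. Optimal shapes are known to exist in classes of uniform domains. We treat closed classes of confined domains whose quasihyperbolic metrics are Gromov hyperbolic with a common constant. Such domains may have cracks and cusps, and in the plane every simply connected domain qualifies. An optimal shape exists if the domains also share a John constant, which covers the uniform case. If the cost includes the compliance and the boundary layers have uniformly small volume, the John condition can be replaced by an arbitrary common cusp profile, or dropped when the loads point strictly into a half-space, as weight and snow do. Examples show that a John constant alone does not give existence, and that the infimum over uniformly Lipschitz domains with their surface measure need not be attained.
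\end{abstract}

\section{Introduction}

The snow on a roof rests on the very surface that the designer wants to choose. A proof that a best design exists must therefore control the body, its displacement and its surface load together along a minimizing sequence. Some restriction on the competitors is needed, because ever finer perforations or corrugations may keep lowering the cost. It is natural to ask how weak this restriction can be.

The classical answer is the uniform cone property of Chenais \cite{Chenais}. Hinz, Magoul\`es, Rozanova-Pierrat, Rynkovskaya and Teplyaev \cite{HMRRT} considered elastic bodies with a loaded moving boundary, and a cost which combines the compliance and the $L^2$-norm of the displacement. They showed that the infimum over a Lipschitz class is realized once the surface measure is replaced by a possibly larger measure \cite[Theorem 4]{HMRRT}. Their main result \cite[Theorem 5]{HMRRT} gives a minimizer among $(\varepsilon,\infty)$-uniform domains with upper and lower regular boundary measures. Scalar problems on uniform domains are treated in \cite{HRT1,HRT2,DLW,CR}. Uniform domains admit Jones' extension operator \cite{Jones}, which is the basic tool in \cite{HMRRT}; they have neither cracks nor outward cusps. In the plane, duality arguments handle domains with a bounded number of holes and an unloaded moving boundary, see \cite{CD,BV} and, for elasticity, \cite{Chambolle}. In higher dimensions, scalar Neumann problems are stable for cracks which satisfy cone or Lipschitz type conditions \cite{Giacomini,FR}.

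Here we replace uniformity by Gromov hyperbolicity in the sense of Bonk, Heinonen and Koskela \cite{BHK}, with a common constant. On these domains extension operators need not exist, and the inequalities of Korn and Poincar\'e may fail. If only a fixed part of the body is loaded and the volume is bounded from above, hyperbolicity alone gives an optimal shape, Theorem~\ref{T:fixed}. Our main result, Theorem~\ref{T:main}, allows upper regular loads on the moving boundary, including different loads on the two sides of a crack. It gives a minimizer in every closed class with a common John constant, and this already extends \cite[Theorem 5]{HMRRT}. If the cost includes the compliance and the boundary layers have uniformly small volume, as they do in \cite{HMRRT}, cusps of any fixed profile are allowed. If moreover the loads point strictly into a half-space, no profile has to be fixed, because a bound on the compliance prevents degeneration. For instance, simply connected plane bodies of given area and bounded boundary length contain a stiffest one under self-weight and vertically falling snow, Corollary~\ref{C:snow}.

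In place of Jones' operator we extend fields from a core of the domain to the domain itself. This idea comes from the density theorems of Koskela, Rajala and Zhang \cite{KRZ} and of Nandi \cite{Nandi} for Sobolev functions on a fixed hyperbolic domain. We prove a version which controls strain by strain, using chains of rigid motions as in \cite{DM}, and apply it on varying domains. The other ingredient is a compactness result for measures on the inner boundaries of these domains.

The bound on the hyperbolicity constant cannot be traded for a bound on the John constant, although the latter gives uniform Korn and trace inequalities, Proposition~\ref{P:John}. The change of measure in \cite[Theorem 4]{HMRRT} cannot be avoided in general either, Proposition~\ref{P:Lip}. Our classes exclude arbitrarily slender closed loops, so they contain the planar classes of \cite{CD,BV,Chambolle} only in the case without holes.

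Section~\ref{S:not} fixes the data. Section~\ref{S:well} contains the extension lemma and the definition of weak solutions. Fixed loads are discussed in Section~\ref{S:fixed}, loads on the moving boundary in Section~\ref{S:main}, and the two counterexamples in Section~\ref{S:ex}. Appendix~\ref{A:John} collects standard estimates for John domains.

\section{Notation and data}\label{S:not}

Let $N\ge2$, let $D_0\subset D\subset\R^N$ be bounded Lipschitz domains, and let $\GD\subset\partial D_0\cap\partial D$ be a Borel set with $\Ha(\GD)>0$. We fix a ball $B(x_0,2r_0)\subset D_0$ and put $B_0=B(x_0,r_0)$. Lebesgue measure is denoted by $\lambda^N$, points are written as $x=(x',x_N)$, and all curves are rectifiable. Constants $C$ may depend on the fixed data and on the parameters of a class of shapes, but not on the individual shape.

The strain of a field $\bv$ is $e(\bv)=\frac12(\nabla\bv+\nabla\bv^t)$ and its stress is $\sigma(\bv)=Ae(\bv)$. Here $A(x)$, $x\in D$, is a measurable family of self-adjoint maps on symmetric matrices with $\alpha|\xi|^2\le A(x)\xi:\xi\le\beta|\xi|^2$ and $\alpha>0$. The forces are $\ff\in L^2(D)^N$ and $\bg\in W^{1,2}_{\mathrm{loc}}(\R^N)^N$.

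We fix $N-2<d\le N$ and $c_d>0$, and call a Borel measure $m$ on $\overline D$ \emph{upper regular} if
\[
m(B(x,r))\le c_dr^d,\qquad x\in\supp m,\quad 0<r\le1 .
\]
This property passes to weak limits. By \cite[Theorem 7.2.2]{AH}, see also \cite[Corollary 2.2]{HRT2}, it implies
\begin{equation}\label{E:trace}
m(\overline D)\le C,\qquad \|w\|_{L^2(m)}\le C\|w\|_{W^{1,2}(\R^N)},
\end{equation}
where Sobolev functions are identified with their precise representatives.

On a bounded Lipschitz domain $G\supset B_0$ we use Korn's inequality in the form
\begin{equation}\label{E:Korn}
\|\bv\|_{W^{1,2}(G)}\le C_G\big(\|e(\bv)\|_{L^2(G)}+\|\bv\|_{L^2(B_0)}\big),\qquad \bv\in W^{1,2}_{\mathrm{loc}}(G)^N .
\end{equation}
We write $P\bv$ for the Stein extension of $\bv|_{D_0}$ to $\R^N$. The operator $P$ is bounded both in $W^{1,2}$ and in $W^{1,\infty}$ \cite[Chapter VI]{Stein}.

\section{Hyperbolic domains and well-posedness}\label{S:well}

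For a bounded domain $\Omega$ let $\delta_\Omega(x)=\operatorname{dist}(x,\R^N\setminus\Omega)$. The inner distance $\rho_\Omega(x,y)$ is the infimum of the lengths of the curves $\gamma\subset\Omega$ from $x$ to $y$. The quasihyperbolic distance $k_\Omega(x,y)$ is the infimum of $\int_\gamma\delta_\Omega^{-1}\,ds$ over these curves. It is attained, and minimizers are called \emph{geodesics}. The domain is \emph{$\kappa$-hyperbolic} if for all $x,y,z,w\in\Omega$
\begin{equation}\label{E:hyp}
k_\Omega(x,y)+k_\Omega(z,w)\le\max\{k_\Omega(x,z)+k_\Omega(y,w),\,k_\Omega(x,w)+k_\Omega(y,z)\}+2\kappa .
\end{equation}
Let $\Ok$ be the set of all $\kappa$-hyperbolic domains with $D_0\subset\Omega\subset D$. We need the following result of \cite{BHK}; see also \cite{BB} and \cite[Theorem 3.6]{Nandi}.

\begin{theorem}\label{T:BHK}
There is $L=L(N,\kappa)\ge1$ such that every geodesic $\gamma$ from $x$ to $y$ in a bounded $\kappa$-hyperbolic domain $\Omega$ has the following properties.
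\begin{enumerate}
\item[(i)] Its Euclidean length is at most $L\rho_\Omega(x,y)$.
\item[(ii)] For each $z\in\gamma$, every curve in $\Omega$ from $x$ to $y$ meets $\{\rho_\Omega(\cdot,z)\le L\delta_\Omega(z)\}$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{R:ex}
Uniform domains, inner uniform domains (which may have cracks) and quasiconformal images of uniform domains are $\kappa$-hyperbolic, with $\kappa$ depending only on $N$ and the constants involved \cite{BHK}. In particular, one absolute $\kappa$ serves for all bounded simply connected plane domains. A cusp of revolution $\{|x'|<x_3^p,\ 0<x_3<1\}\subset\R^3$, $p>1$, is a quasiconformal ball \cite{GV} on which Korn's inequality fails \cite{Weck}.
\end{remark}

For $\Omega\in\Ok$ and $0<r\le r_0$ the \emph{core} $\Omega^r$ is the component of $\{\delta_\Omega>r\}$ containing $B_0$. The cores increase to $\Omega$ as $r\downarrow0$, and $\delta_\Omega=r$ on $\partial\Omega^r$. Two points of $\overline{\Omega^r}$ can be joined inside $\{\delta_\Omega>t\}$ for every $t<r$. Since $\delta_\Omega$ is $1$-Lipschitz, Theorem~\ref{T:BHK}(ii) gives
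\begin{equation}\label{E:deep}
\delta_\Omega\ge \frac r{1+L}\quad\text{on every geodesic with endpoints in }\overline{\Omega^r}.
\end{equation}

\begin{lemma}\label{L:ext}
There are $M,C\ge1$, depending only on $N$ and $\kappa$, with the following property. If $\Omega\in\Ok$, $0<r\le r_0/M$ and $\bv\in W^{1,2}(\Omega^{r/M})^N$, then there is a field $T_r\bv\in W^{1,2}_0(\Omega)^N+W^{1,\infty}(\Omega)^N$ with $T_r\bv=\bv$ on $\Omega^{Mr}$ and
\[
\|e(T_r\bv)\|_{L^2(\Omega\setminus\Omega^{Mr})}\le C\|e(\bv)\|_{L^2(\Omega^{r/M}\setminus\Omega^{Mr})}.
\]
\end{lemma}

\begin{proof}
Write $\rho=\rho_\Omega$, $b=L+2$, $M=4Lb+2$ and $r'=r/(2+2L)$.

\emph{Step 1: cut-off functions.} Choose a maximal $r/2$-separated subset $\{z_1,\dots,z_k\}$ of $\partial\Omega^r$, numbered so that $\rho(x_0,z_j)$ is nondecreasing in $j$. Let $S_j$ be the set of all $x\in\Omega$ such that every curve in $\Omega$ from $x_0$ to $x$ meets $B_j=\{\rho(\cdot,z_j)\le(L+1)r\}$. If $x\notin\Omega^r$, a geodesic from $x_0$ to $x$ contains a point $z\in\partial\Omega^r$, and $\rho(z,z_j)=|z-z_j|\le r/2$ for some $j$. By Theorem~\ref{T:BHK}(ii), $x\in S_j$. Thus the $S_j$ cover $\Omega\setminus\Omega^r$.

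Put $\psi_j=(1-\rho(\cdot,S_j)/r)_+$. If $\psi_j(x)>0$, any curve from $x_0$ to $x$ can be prolonged by a length less than $r$ so that it ends in $S_j$. The original curve therefore contains a point $y$ with $\rho(y,z_j)\le br$, and $\delta_\Omega(y)\le(b+1)r$. Hence
\begin{equation}\label{E:a}
\psi_j(x)>0\ \Longrightarrow\ x\notin\Omega^{Mr}\ \text{ and }\ \rho(x_0,x)\ge\rho(x_0,z_j)+\rho(z_j,x)-2br .
\end{equation}
If also $\psi_j(x)<1$, the curve can be chosen to avoid $B_j$. Then its prolongation meets $B_j$, so
\begin{equation}\label{E:b}
0<\psi_j(x)<1\ \Longrightarrow\ \rho(x,z_j)\le br .
\end{equation}

\emph{Step 2: a partition of unity.} The functions
\[
\phi_j=\psi_j\prod_{1\le i<j}(1-\psi_i)\quad(1\le j\le k),\qquad \phi_0=\prod_{i=1}^k(1-\psi_i)
\]
belong to $W^{1,\infty}(\Omega)$ and sum to one. We have $\phi_0=1$ on $\Omega^{Mr}$ and $\phi_0=0$ outside $\Omega^r$. Let
\[
W_i=\{\psi_1=\dots=\psi_{i-1}=0,\ 0<\psi_i<1\}.
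\]
Outside $\bigcup_iW_i$ all $\phi_j$ take values in $\{0,1\}$, so their gradients vanish a.e.\ there. If $x\in W_i$ and $\psi_j(x)>0$, then $j\ge i$. The numbering, \eqref{E:a} and \eqref{E:b} give
\[
\rho(z_j,x)\le\rho(x_0,x)-\rho(x_0,z_i)+2br\le3br .
\]
So $\psi_j$ vanishes on $W_i$ unless $j\in I_i=\{j:\rho(z_i,z_j)\le4br\}$. The points $z_j$ are $r/2$-separated, whence $\#I_i\le C$. It follows that $|\nabla\phi_j|\le C/r$ a.e.\ for $0\le j\le k$.

\emph{Step 3: rigid motions.} When $B(y,r')\subset\Omega^{r'}$, let $R_y$ be the $L^2(B(y,r'))$-projection of $\bv$ onto the infinitesimal rigid motions. The Korn--Poincar\'e inequality on balls reads
\[
\|\bv-R_y\|_{L^2(B(y,r'))}\le Cr\|e(\bv)\|_{L^2(B(y,r'))}.
\]
The sets $G_i=\Omega^{r'}\cap B(z_i,(M-1)r)$ lie in $\Omega^{r/M}\setminus\Omega^{Mr}$ and have bounded overlap. Let $y\in\overline{\Omega^r}$ with $\rho(y,z_i)\le4br$. A geodesic from $z_i$ to $y$ has length at most $4Lbr$, and $\delta_\Omega\ge2r'$ on it by \eqref{E:deep}. It yields a chain of at most $C$ balls of radius $r'$ in $G_i$, from $B(z_i,r')$ to $B(y,r')$, whose consecutive centers are at most $r'$ apart. Consecutive balls share a ball of radius $r'/2$. Comparing the projections there, and using the equivalence of norms on affine maps, we get
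\begin{equation}\label{E:chain}
\|\bv-R_{z_i}\|_{L^2(B(y,r'))}+\|R_y-R_{z_i}\|_{L^2(B(z_i,br))}\le Cr\|e(\bv)\|_{L^2(G_i)}.
\end{equation}

Set $T_r\bv=\phi_0\bv+\sum_{j\ge1}\phi_jR_{z_j}$. The difference $e(T_r\bv)-\phi_0e(\bv)$ vanishes a.e.\ outside $\bigcup_iW_i$. On $W_i$ it is the symmetric part of
\[
(\bv-R_{z_i})\otimes\nabla\phi_0+\sum_{j\in I_i}(R_{z_j}-R_{z_i})\otimes\nabla\phi_j .
\]
The first term vanishes a.e.\ outside $\Omega^r$. By \eqref{E:b}, the set $W_i\cap\Omega^r$ is covered by at most $C$ balls $B(y,r')$ centered in it. So \eqref{E:chain} bounds the $L^2(W_i)$-norm of the difference by $C\|e(\bv)\|_{L^2(G_i)}$. We square and sum over $i$. The remaining term $\phi_0e(\bv)$ contributes at most $\|e(\bv)\|_{L^2(\Omega^r\setminus\Omega^{Mr})}$.
\end{proof}

Since Korn's inequality may fail in $\Omega$, we work in the space
\[
E(\Omega)=\{\bv\in W^{1,2}_{\mathrm{loc}}(\Omega)^N: e(\bv)\in L^2(\Omega)\},\qquad \|\bv\|_\Omega^2=\|e(\bv)\|_{L^2(\Omega)}^2+\|\bv\|_{L^2(B_0)}^2 .
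\]
By \eqref{E:Korn} it is a Hilbert space, and $\|\bv\|_{W^{1,2}(D_0)}\le C\|\bv\|_\Omega$. Let $V(\Omega)$ be the closed subspace of fields whose trace from $D_0$ vanishes $\Ha$-a.e.\ on $\GD$. Korn's inequality for clamped fields on $D_0$ shows that the form
\[
a_\Omega(\bu,\bv)=\int_\Omega\sigma(\bu):e(\bv)\dx
\]
is coercive on $V(\Omega)$, with a constant independent of $\Omega$.

To distinguish the sides of a crack, let $\widehat\Omega$ be the completion of $(\Omega,\rho_\Omega)$ and let $\widehat\partial\Omega=\widehat\Omega\setminus\Omega$. The identity extends to a $1$-Lipschitz map $\pi:\widehat\Omega\to\overline\Omega$ with $\pi(\widehat\partial\Omega)\subset\partial\Omega$. The elements of $W^{1,\infty}(\Omega)$ are the bounded $\rho_\Omega$-Lipschitz functions, so they extend continuously to $\widehat\Omega$.

A \emph{structure} is a pair $(\Omega,\mu)$, where $\Omega\in\Ok$ for some $\kappa$ and $\mu$ is a Borel measure on $\widehat\partial\Omega$ whose image $\pi_*\mu$ is upper regular. Its load is
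\[
\ell(\theta)=\int_\Omega\ff\cdot\theta\dx+\int_{\widehat\partial\Omega}(\bg\circ\pi)\cdot\theta\,d\mu,\qquad\theta\in W^{1,\infty}(\Omega)^N .
\]
The structure \emph{carries its load} if $\|\ell\|=\sup\{\ell(\theta):\|\theta\|_\Omega\le1\}$ is finite. The next theorem defines the weak solution of $-\dv\sigma(\bu)=\ff$ in $\Omega$, with $\bu=0$ on $\GD$ and traction $\bg\mu$ on the rest of the boundary.

\begin{theorem}\label{T:well}
For $\Omega\in\Ok$ the space $W^{1,\infty}(\Omega)^N$ is dense in $E(\Omega)$. If $(\Omega,\mu)$ carries its load, then $\ell$ has a unique continuous extension to $E(\Omega)$, and there is a unique $\bu=\bu(\Omega,\mu)\in V(\Omega)$ with
\[
a_\Omega(\bu,\bv)=\ell(\bv),\qquad\bv\in V(\Omega).
\]
It satisfies
\begin{equation}\label{E:apriori}
\|\bu\|_\Omega\le C\|\ell\|,\qquad\|\ell\|\le C\big(1+a_\Omega(\bu,\bu)^{1/2}\big).
\end{equation}
\end{theorem}

\begin{proof}
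For $\bv\in E(\Omega)$, Lemma~\ref{L:ext} gives $\|T_r\bv-\bv\|_\Omega\le C\|e(\bv)\|_{L^2(\Omega\setminus\Omega^{Mr})}\to0$ as $r\to0$. Since $C_c^\infty(\Omega)$ is dense in $W^{1,2}_0(\Omega)$, density follows. The Lax--Milgram lemma gives $\bu$ and the first estimate. For $\theta\in W^{1,\infty}(\Omega)^N$ the field $\theta-P\theta$ vanishes on $D_0$, so
\[
\ell(\theta)=a_\Omega(\bu,\theta-P\theta)+\ell(P\theta).
\]
By \eqref{E:trace}, $|\ell(P\theta)|\le C\|P\theta\|_{W^{1,2}(\R^N)}\le C\|\theta\|_\Omega$. This proves the second estimate.
\end{proof}

As in \cite{HMRRT} we fix $c_1,c_2\ge0$ and use the cost
\[
I(\Omega,\bv)=c_1\int_\Omega|\bv|^2\dx+c_2\,a_\Omega(\bv,\bv)\in[0,\infty],
\]
with $0\cdot\infty=0$. We put $J(\Omega,\mu)=I(\Omega,\bu(\Omega,\mu))$ if the structure carries its load, and $J(\Omega,\mu)=\infty$ otherwise. The number $a_\Omega(\bu,\bu)$ is the compliance.

\section{Optimal shapes for loads on a fixed part}\label{S:fixed}

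Let $(\Omega_n)\subset\Ok$, and write $\delta_n$, $\rho_n$, $k_n$, $a_n$ for the objects attached to $\Omega_n$. Along a subsequence $\delta_n$ converges uniformly to the distance function $\delta_\infty$ of a closed set. In this situation the component $\Omega$ of $\{\delta_\infty>0\}$ containing $D_0$ is called the \emph{kernel} of the sequence. On $\Omega$ we have $\delta_\Omega=\delta_\infty$.

\begin{lemma}\label{L:kernel}
Suppose that $(\Omega_n)\subset\Ok$ has kernel $\Omega$, and let $0<t<r\le r_0$.
\begin{enumerate}
\item[(i)] For large $n$ we have $\Omega^r\subset\Omega_n^{t}$, $\Omega_n^r\subset\Omega^{t}$, and $\rho_\Omega\le L\rho_n$ on $\Omega^r\times\Omega^r$.
\item[(ii)] $\Omega\in\Ok$ and $\lambda^N(\Omega)\le\liminf_n\lambda^N(\Omega_n)$.
\item[(iii)] Let $\bu_n\in V(\Omega_n)$ with $\sup_n\|\bu_n\|_{\Omega_n}<\infty$. A subsequence converges weakly in $W^{1,2}(D_0)^N$ and in $W^{1,2}_{\mathrm{loc}}(\Omega)^N$ to some $\bu\in V(\Omega)$. Along it, $I(\Omega,\bu)\le\liminf_nI(\Omega_n,\bu_n)$, and
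\[
\int_{\Omega_n}\sigma(\bu_n):\Xi_n\dx\to\int_\Omega\sigma(\bu):\Xi\dx
\]
whenever $\Xi_n\to\Xi$ in $L^2(D)$ and $\Xi=0$ outside $\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The inclusions follow from uniform convergence and the connectedness of the cores. By \eqref{E:deep}, a geodesic of $\Omega_n$ between points $x,y\in\Omega^r$ stays in $\{\delta_n\ge t/(1+L)\}$. For large $n$, independently of $x$ and $y$, it therefore lies in $\Omega$. Its length is at most $L\rho_n(x,y)$.

(ii) Let $x,y\in\Omega$. Using a geodesic of $\Omega$ as a competitor gives $\limsup_n k_n(x,y)\le k_\Omega(x,y)$. Since $|\log(\delta_n(z)/\delta_n(x))|\le k_n(x,z)$, the function $\delta_n$ has a positive lower bound, independent of $n$, on the geodesics of $\Omega_n$ from $x$ to $y$. These curves eventually lie in $\Omega$, and $\delta_\Omega/\delta_n\to1$ uniformly on them. Thus $k_n(x,y)\to k_\Omega(x,y)$, and \eqref{E:hyp} passes to the limit. The volume inequality follows from (i).

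(iii) Apply \eqref{E:Korn} on $D_0$ and on Lipschitz domains exhausting $\Omega$, and take a diagonal subsequence. Lower semicontinuity holds on each of these domains, and hence on $\Omega$. The last claim holds because $\one_{\Omega_n}\sigma(\bu_n)$ is bounded in $L^2(D)$ and converges weakly to $\sigma(\bu)$ in $L^2(\Omega)$.
\end{proof}

Suppose first that the forces act only on $D_0$ and are given by a continuous linear functional $\ell_0$ on $W^{1,2}(D_0)^N$. Let $\bu(\Omega)\in V(\Omega)$ be the solution of $a_\Omega(\bu,\bv)=\ell_0(\bv|_{D_0})$, $\bv\in V(\Omega)$.

\begin{theorem}\label{T:fixed}
If $(\Omega_n)\subset\Ok$ has kernel $\Omega$, then $\one_{\Omega_n}e(\bu(\Omega_n))\to\one_\Omega e(\bu(\Omega))$ in $L^2(D)$. The functional $I(\Omega,\bu(\Omega))$ attains its minimum on $\{\Omega\in\Ok:\lambda^N(\Omega)\le c_v\}$ whenever this set is nonempty.
\end{theorem}

\begin{proof}
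Let $\bv\in V(\Omega)$ and $2Mr\le r_0$. For large $n$ we have $\Omega_n^{r/M}\subset\Omega^{r/(2M)}$ and $\Omega^{2Mr}\subset\Omega_n^{Mr}$. Lemma~\ref{L:ext}, applied in $\Omega_n$, gives $\bw_n\in E(\Omega_n)$ with $\bw_n=\bv$ on $B_0$ and
\[
\|\one_{\Omega_n}e(\bw_n)-\one_\Omega e(\bv)\|_{L^2(D)}\le C\|e(\bv)\|_{L^2(\Omega\setminus\Omega^{2Mr})}.
\]
By \eqref{E:Korn} on $D_0$, the field $\bw_n+P(\bv-\bw_n)\in V(\Omega_n)$ satisfies the same estimate. Letting $r$ tend to zero slowly with $n$, we obtain $\bv_n\in V(\Omega_n)$ with $\bv_n=\bv$ on $D_0$ and $\one_{\Omega_n}e(\bv_n)\to\one_\Omega e(\bv)$ in $L^2(D)$.

Now apply Lemma~\ref{L:kernel}(iii) to $\bu_n=\bu(\Omega_n)$. Since $a_n(\bu_n,\bv_n)=\ell_0(\bv)$, every limit $\bu$ equals $\bu(\Omega)$. Moreover $a_n(\bu_n,\bu_n)=\ell_0(\bu_n)\to\ell_0(\bu)=a_\Omega(\bu,\bu)$. Together with the last claim of that lemma for $\Xi_n=\Xi=\one_\Omega e(\bu)$, this gives strong convergence. By Lemma~\ref{L:kernel}(ii) and (iii), the kernel of a subsequence of a minimizing sequence is a minimizer.
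\end{proof}

\section{Optimal shapes for loads on the moving boundary}\label{S:main}

We say that structures $(\Omega_n,\mu_n)$ \emph{converge} to a structure $(\Omega,\mu)$ if
\[
\delta_n\to\delta_\Omega\ \text{uniformly},\qquad\one_{\Omega_n}\to\one_\Omega\ \text{in }L^1(D),\qquad\pi_*\mu_n\to\pi_*\mu\ \text{weakly}.
\]
A class $U$ of structures is \emph{closed} if it contains every structure that is a limit of its members. It has \emph{thin boundary layers} if
\[
\omega(r):=\sup_{(\Omega,\mu)\in U}\lambda^N(\{x\in\Omega:\delta_\Omega(x)\le r\})\to0\qquad\text{as }r\to0 .
\]

A \emph{profile} is a continuous, strictly increasing function $\varphi$ on an interval $[0,T]$ with $\varphi(0)=0$. A domain $\Omega$ is \emph{$\varphi$-John} if for each $x\in\Omega$ there are $\tau\le T$ and a $1$-Lipschitz curve $\gamma:[0,\tau]\to\Omega$ from $x$ to $x_0$ with $\delta_\Omega(\gamma(t))\ge\varphi(t)$. For $\varphi(t)=ct$ with $0<c\le1$ and $T=\operatorname{diam}(D)/c$ these are the usual \emph{$c$-John} domains. Other profiles allow outward cusps of any order.

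\begin{theorem}\label{T:main}
Let $\kappa\ge0$, and let $U$ be a nonempty closed class of structures with domains in $\Ok$. Assume one of the following.
\begin{enumerate}
\item[(a)] $c_2>0$, $U$ has thin boundary layers, and there are a unit vector $\ba$ and $g_0>0$ such that $\ff\cdot\ba>0$ and $\bg\cdot\ba\ge g_0$ almost everywhere.
\item[(b)] $c_2>0$, $U$ has thin boundary layers, and its domains are $\varphi$-John for one profile $\varphi$.
\item[(c)] The domains of $U$ are $c$-John for one $c>0$.
\end{enumerate}
Then there is $(\Omega_{\mathrm{opt}},\mu_{\mathrm{opt}})\in U$ with
\[
J(\Omega_{\mathrm{opt}},\mu_{\mathrm{opt}})=\min_{(\Omega,\mu)\in U}J(\Omega,\mu).
\]
The minimum is finite as soon as one domain of $U$ is a John domain.
\end{theorem}

A kernel may lose both volume and surface load. We measure this loss by
\[
\Theta_r(\Omega,\mu)=\lambda^N(\Omega\setminus\Omega^r)+\int_{\widehat\partial\Omega}1\wedge\rho_\Omega(\xi,\Omega^r)\,d\mu(\xi).
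\]

\begin{proposition}\label{P:stab}
Let $(\Omega_n,\mu_n)$ be structures with $\Omega_n\in\Ok$ whose loads satisfy $\|\ell_n\|\le\Lambda<\infty$. Assume that
\begin{equation}\label{E:tight}
\Theta(r):=\sup_n\Theta_r(\Omega_n,\mu_n)\to0\qquad\text{as }r\to0 .
\end{equation}
Then a subsequence converges to a structure $(\Omega,\mu)$ with $\Omega\in\Ok$ which carries its load. Along it, $\bu(\Omega_n,\mu_n)\to\bu(\Omega,\mu)$ weakly in $W^{1,2}_{\mathrm{loc}}(\Omega)^N$, and $J(\Omega,\mu)\le\liminf_nJ(\Omega_n,\mu_n)$.
\end{proposition}

\begin{proof}
\emph{Step 1: the domains.} We may assume that $(\Omega_n)$ has a kernel $\Omega$. After discarding finitely many $n$, Lemma~\ref{L:kernel}(i) lets us choose $r_n\to0$ such that $K_n=\Omega^{r_n}$ satisfies
\begin{equation}\label{E:short}
K_n\subset\Omega_n,\qquad\rho_\Omega\le L\rho_n\ \text{ on }K_n\times K_n .
\end{equation}
For fixed $r$ and large $n$ we have $\Omega_n^r\subset\Omega^{r/2}\subset K_n$. So \eqref{E:tight} gives $\lambda^N(\Omega_n\setminus K_n)\to0$, and $\one_{\Omega_n}\to\one_\Omega$ in $L^1(D)$. A second component of $\{\delta_\infty>0\}$ would contain a ball lying in $\Omega_n\setminus\Omega$ for all large $n$. Hence there is none, and $\delta_\infty=\delta_\Omega$.

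\emph{Step 2: the measures.} Using a countable dense subset of $K_n$, choose a Borel map $p_n:\widehat\partial\Omega_n\to K_n$ with $\rho_n(\xi,p_n\xi)\le\rho_n(\xi,K_n)+1/n$. The masses of the $\mu_n$ are bounded, so \eqref{E:tight} implies
\[
\eta_n:=\int1\wedge\rho_n(\xi,p_n\xi)\,d\mu_n(\xi)\to0 .
\]
The measures $\nu_n=(p_n)_*\mu_n$ all live on the complete separable space $\widehat\Omega$. We claim that they are tight. For fixed $r$ and large $n$, \eqref{E:short} gives
\[
\rho_\Omega(p_n\xi,\Omega^{r/2})\le L\rho_n(p_n\xi,\Omega^{r/2})\le L\big(\rho_n(p_n\xi,\xi)+\rho_n(\xi,\Omega_n^r)\big).
\]
Thus $\limsup_n\int1\wedge\rho_\Omega(\cdot,\Omega^{r/2})\,d\nu_n\le L\Theta(r)$. Each single $\nu_n$ is carried by a core, and therefore
\[
\sup_n\int1\wedge\rho_\Omega(\cdot,\Omega^r)\,d\nu_n\to0\qquad\text{as }r\to0 .
\]
Given $\epsilon>0$, we can now choose $t_j>0$ with $\nu_n(\{\rho_\Omega(\cdot,\Omega^{t_j})>1/j\})\le2^{-j}\epsilon$ for all $n$ and $j\ge1$. The set $\bigcap_j\{\rho_\Omega(\cdot,\Omega^{t_j})\le1/j\}$ is closed in $\widehat\Omega$. It is totally bounded because cores are relatively compact in $\Omega$. So it is compact, and its complement has $\nu_n$-measure at most $\epsilon$. This proves the claim.

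By Prokhorov's theorem we may assume that $\nu_n\to\mu$ weakly on $\widehat\Omega$. Let $F$ be bounded and continuous on $\widehat\Omega$. If functions $F_n$ on $\widehat\Omega_n$ are uniformly bounded, uniformly $\rho_n$-Lipschitz and equal to $F$ on $K_n$, then
\begin{equation}\label{E:transfer}
\int F_n\,d\mu_n=\int F\,d\nu_n+O(\eta_n)\to\int F\,d\mu .
\end{equation}
Applying this to Lipschitz functions on $\R^N$ composed with $\pi$, we find that $m_n=\pi_*\mu_n$ converges weakly to $m=\pi_*\mu$. In particular $m$ is upper regular. Also $\int\delta_\Omega\,dm=\lim_n\int\delta_n\,dm_n=0$, so $\mu$ is concentrated on $\widehat\partial\Omega$. Hence $(\Omega,\mu)$ is a structure and a limit of $(\Omega_n,\mu_n)$.

\emph{Step 3: the loads.} Let $\theta\in W^{1,\infty}(\Omega)^N$. By \eqref{E:short}, $\theta|_{K_n}$ is $\rho_n$-Lipschitz with a constant independent of $n$. McShane extension and truncation of each component give fields $\theta_n$, bounded in $W^{1,\infty}(\Omega_n)^N$, with $\theta_n=\theta$ on $K_n$. By Step 1,
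\begin{equation}\label{E:theta}
\one_{\Omega_n}\theta_n\to\one_\Omega\theta,\qquad\one_{\Omega_n}\nabla\theta_n\to\one_\Omega\nabla\theta\qquad\text{in }L^2(D).
\end{equation}
If $\bg$ is smooth, \eqref{E:transfer} gives $\int(\bg\circ\pi)\cdot\theta_n\,d\mu_n\to\int(\bg\circ\pi)\cdot\theta\,d\mu$. The same then holds for general $\bg$, because by \eqref{E:trace} smooth fields approximate it in $L^2(m)$ and in $L^2(m_n)$, uniformly in $n$. Thus $\ell_n(\theta_n)\to\ell(\theta)$. Since $\|\theta_n\|_{\Omega_n}\to\|\theta\|_\Omega$, we obtain $\|\ell\|\le\Lambda$.

\emph{Step 4: the equation.} By \eqref{E:apriori}, Lemma~\ref{L:kernel}(iii) applies to $\bu_n=\bu(\Omega_n,\mu_n)$. Let $\bu$ be the limit. Take $\bv\in V(\Omega)$, and $\theta$, $\theta_n$ as in Step 3. The field $\theta_n+P(\bv-\theta_n)$ equals $\bv$ on $D_0$, so it belongs to $V(\Omega_n)$. Testing with it gives
\[
|a_n(\bu_n,\theta_n)-\ell_n(\theta_n)|\le C\Lambda\|\bv-\theta_n\|_{W^{1,2}(D_0)}.
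\]
By \eqref{E:theta} we can pass to the limit and get $|a_\Omega(\bu,\theta)-\ell(\theta)|\le C\Lambda\|\bv-\theta\|_\Omega$. Theorem~\ref{T:well} allows us to let $\theta\to\bv$ in $E(\Omega)$. Hence $\bu=\bu(\Omega,\mu)$, and the inequality for $J$ follows from Lemma~\ref{L:kernel}(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
By Lemma~\ref{L:John} in the appendix, $J$ is finite on every structure whose domain is John. If $J\equiv\infty$ on $U$ there is nothing more to prove. Otherwise let $(\Omega_n,\mu_n)$ be a minimizing sequence on which $J$ is bounded. Then $\|\ell_n\|\le\Lambda$ for some $\Lambda$. This follows from \eqref{E:apriori} in cases (a) and (b), and from Lemma~\ref{L:John} in case (c). That lemma also gives thin boundary layers in case (c). Since $U$ is closed, it remains to verify \eqref{E:tight}.

\emph{Cases (b) and (c).} Let $0<t\le T$ and $r<\min\{\varphi(t),r_0\}$. The John curve of any $x\in\Omega_n$ has entered $\Omega_n^r$ by time $t$, so $\rho_n(\cdot,\Omega_n^r)\le t$ on $\widehat\Omega_n$. If $x\notin\Omega_n^r$, the curve crosses $\partial\Omega_n^r$ on the way, whence $\delta_n(x)\le r+t$. Thus $\Theta(r)\le\omega(r+t)+Ct$, which proves \eqref{E:tight}.

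\emph{Case (a).} We show that a narrow neck cannot hold a piece of fixed size. Fix $0<t\le r_0$ and put
\[
w(t)=\min\Big\{\int_{B(x,t/2)}\ff\cdot\ba\,dy:\ \delta_D(x)\ge t\Big\}>0 .
\]
Let $r<t/(8L)$, and suppose that some $x\in\Omega_n\setminus\Omega_n^r$ has $\delta_n(x)>t$. A geodesic from $x_0$ to $x$ contains a point $z$ with $\delta_n(z)=r$. On $B(z,t/4)$ we have $\delta_n<t/2$, so this ball misses $B_0$ and $B(x,t/2)$. By Theorem~\ref{T:BHK}(ii), the latter two balls lie in different components of $\Omega_n\setminus\overline{B(z,Lr)}$. Let $G$ be the component containing $x$.

Let $\eta$ be the continuous function which is $0$ on $B(z,2Lr)$, is $1$ outside $B(z,t/4)$, and is affine in $\log|\cdot-z|$ in between. Then $\theta=\eta\one_G\ba$ belongs to $W^{1,\infty}(\Omega_n)^N$, vanishes on $B_0$, and equals $\ba$ on $B(x,t/2)$. Both integrands in $\ell_n(\theta)$ are nonnegative, so
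\[
w(t)\le\ell_n(\theta)\le\Lambda\|\nabla\eta\|_{L^2(\R^N)}\le C\Lambda\Big(\log\frac t{8Lr}\Big)^{-1/2}.
\]
This is impossible when $r$ is below a threshold independent of $n$. For such $r$ we conclude that $\lambda^N(\Omega_n\setminus\Omega_n^r)\le\omega(t)$. Testing $\ell_n$ with $(1\wedge\rho_n(\cdot,\Omega_n^r))\,\ba$ then gives
\[
g_0\int1\wedge\rho_n(\xi,\Omega_n^r)\,d\mu_n(\xi)\le\Lambda\,\lambda^N(\Omega_n\setminus\Omega_n^r)^{1/2}\le\Lambda\,\omega(t)^{1/2}.
\]
As $t$ is arbitrary, \eqref{E:tight} follows.
\end{proof}

We now impose the volume constraint and the lower regularity used in \cite{HMRRT}. Given $c_v>0$, $\bar c_s>0$ and $N-1\le s<N$, let $U_{\mathrm{ad}}(\kappa)$ be the class of all structures with $\Omega\in\Ok$, $\lambda^N(\Omega)=c_v$ and
\begin{equation}\label{E:lower}
\pi_*\mu\big(\overline{B(x,r)}\big)\ge\bar c_sr^s,\qquad x\in\partial\Omega\cap D,\quad0<r\le1 .
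\end{equation}
Let $U_{\mathrm{ad}}(\kappa,\varphi)$ be the subclass with $\varphi$-John domains.

\begin{corollary}\label{C:ad}
Provided that the class in question is nonempty, $J$ attains its minimum
\begin{enumerate}
\item[(i)] on $U_{\mathrm{ad}}(\kappa)$, if $c_2>0$ and $\ff$, $\bg$ satisfy the sign conditions in Theorem~\ref{T:main}(a);
\item[(ii)] on $U_{\mathrm{ad}}(\kappa,\varphi)$ for arbitrary $\ff$ and $\bg$, if $c_2>0$ or $\varphi(t)=ct$.
\end{enumerate}
\end{corollary}

\begin{proof}
The conditions $\Omega\in\Ok$ and $\lambda^N(\Omega)=c_v$ are closed, the first by Lemma~\ref{L:kernel}(ii). The $\varphi$-John condition is closed by the Arzel\`a--Ascoli theorem. Every $x\in\partial\Omega\cap D$ is a limit of points of $\partial\Omega_n\cap D$, so the portmanteau theorem for slightly larger closed balls shows that \eqref{E:lower} is closed. By \eqref{E:lower} and \eqref{E:trace}, $\partial\Omega\cap D$ is covered by at most $Cr^{-s}$ balls of radius $3r$. Therefore $\omega(r)\le C(r^{N-s}+r)$, and Theorem~\ref{T:main} applies.
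\end{proof}

\begin{remark}\mbox{}
\begin{enumerate}
\item[(i)] The $(\varepsilon,\infty)$-domains between $D_0$ and $D$ have common hyperbolicity and John constants \cite{BHK,Vaisala}. For them $\widehat\Omega=\overline\Omega$ and $E(\Omega)=W^{1,2}(\Omega)^N$, and our weak solutions are those of \cite{HMRRT}. So case (c) covers every closed class of uniform structures, for all $c_1,c_2\ge0$. The class in \cite[Theorem 5]{HMRRT} also requires $\partial\Omega\cap\partial D=\GD$ and a null overlap of the clamped and loaded parts. We do not need these conditions, and omit them from $U_{\mathrm{ad}}$ because a limit may touch $\partial D$ elsewhere or put mass on $\GD$.
\item[(ii)] In (a) and (b) the hypothesis $c_2>0$ only serves to bound the compliance. If $c_2=0$, the same proof works under an added constraint $a_\Omega(\bu,\bu)\le\mathrm{const}$.
\item[(iii)] In (a) it is not enough that $\ff\cdot\ba\ge0$. Take $D=(-1,2)\times(-1,1)$, $D_0=(-1,0)\times(-1,1)$, $\GD=\{-1\}\times[-1,1]$, $\ff=\one_{\{0<x_1<1\}}\be_1$, $\mu=0$, $c_1=0$ and $c_2=1$. The simply connected domains of area $4$ and boundary length at most $14$ form a closed class with thin boundary layers, see the next proof. Each meets $\{0<x_1<1\}$, so $J>0$. But on
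\[
D_0\cup\big([0,1]\times(-t,t)\big)\cup\big((1,2-t)\times(-1,1)\big),
\]
integration of $\partial_1v_1$ along horizontal lines gives $|\ell(\bv)|\le2\sqrt t\,\|e(\bv)\|_{L^2}$ for clamped $\bv$. Hence $\inf J=0$.
\end{enumerate}
\end{remark}

In Corollary~\ref{C:ad} the measure is a design variable. For snow it should be determined by the shape. Let $Z_\Omega$ be the projection of $\Omega$ to $\R^{N-1}$, and let $h_\Omega(x')=\sup\{t:(x',t)\in\Omega\}$, with $\sup\emptyset=-\infty$. Vertically falling snow is described by the image $m_\Omega$ of $\lambda^{N-1}|_{Z_\Omega}$ under $x'\mapsto(x',h_\Omega(x'))$. This measure is upper regular with $d=N-1$ and $c_d=2^{N-1}$, and we now use these values.

\begin{corollary}\label{C:snow}
Let $\ff$ and $\bg$ be positive constant multiples of $-\be_N$. Consider the structures with $\lambda^N(\Omega)=c_v$ and $\pi_*\mu=m_\Omega$. Then $J$ attains its minimum on each of the following subclasses, if it is nonempty:
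\begin{enumerate}
\item[(i)] for $N=2$ and $c_2>0$, those with $\Omega$ simply connected and $\mathcal H^1(\partial\Omega)\le l$, where $l$ is given;
\item[(ii)] for any $N\ge2$, those with $\Omega$ a $c$-John domain in $\Ok$, where $c$ and $\kappa$ are given.
\end{enumerate}
\end{corollary}

\begin{proof}
The domains in (i) are uniformly hyperbolic by Remark~\ref{R:ex}. Their boundaries are continua of length at most $l$, so $\omega(r)\le Cr$. Simple connectivity is preserved in the limit because Hausdorff limits of continua are continua. The length bound is preserved by Go\l\k{a}b's theorem, since $\partial\Omega$ lies in every Hausdorff limit of the $\partial\Omega_n$. By Theorem~\ref{T:main}(a) and (c), it remains to show in both cases that the condition $\pi_*\mu=m_\Omega$ is closed.

Let $(\Omega_n,\mu_n)\to(\Omega,\mu)$ with $\pi_*\mu_n=m_{\Omega_n}$, and put $m=\pi_*\mu$. Compact subsets of $\Omega$ eventually lie in $\Omega_n$. Hence the projection of $m$ to $\R^{N-1}$, which is at most $\lambda^{N-1}$, equals $\lambda^{N-1}$ on $Z_\Omega$. For the same reason $m$ vanishes on the open set $\{x_N<h_\Omega(x')\}$. It thus suffices to show that the points $(x',t)\in\pi(\widehat\partial\Omega)$ with $t>h_\Omega(x')$ have a $\lambda^{N-1}$-null projection.

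For such a point choose a rational $q$ with $h_\Omega(x')<q<t$. Then $x'$ is not in the projection $Z_q$ of $\Omega\cap\{x_N>q\}$. A $\rho_\Omega$-Cauchy sequence tending to $(x',t)$ eventually stays in one component of $\Omega\cap\{x_N>q\}$. If $N=2$, this makes $x'$ an endpoint of one of the countably many component intervals of $Z_q$. If $\Omega$ is $c$-John, every small ball $B((x',t),r)$ contains a ball of radius $cr/4$ inside $\Omega$. Then $x'$ is not a density point of $\R^{N-1}\setminus Z_q$. In both cases $x'$ belongs to a null set depending only on $q$.
\end{proof}

\section{Classes in which the infimum is not attained}\label{S:ex}

In this section $c_1=0$ and $c_2=1$. Both examples use the familiar identity
\begin{equation}\label{E:cal}
J=2\ell(\bu_0)-a_\Omega(\bu_0,\bu_0)+a_\Omega(\bu-\bu_0,\bu-\bu_0),\qquad\bu_0\in V(\Omega),
\end{equation}
where $\bu$ is the weak solution. The first is a loaded variant of the Neumann sieve \cite{Murat}.

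\begin{proposition}\label{P:John}
For every $N\ge2$ there are data with $d=s=N-1$, and a profile $\varphi(t)=ct$, such that $J$ has a finite infimum but no minimum on $\bigcup_{\kappa\ge0}U_{\mathrm{ad}}(\kappa,\varphi)$.
\end{proposition}

\begin{proof}
Let $A$ be the identity, $D=(-2,2)^N$, $D_0=D\setminus[-1,1]^N$, $\GD=\partial D$ and $c_v=\lambda^N(D)$. Put $\Sigma=[-\frac12,\frac12]^{N-1}\times\{0\}$. Choose a nonzero $b\ge0$ in $C_c^\infty((-\frac12,\frac12)^{N-1})$, and $\chi\in C_c^\infty(D)$ equal to $1$ on $[-1,1]^N$. With $w=-\frac12b(x')|x_N|$ define
\[
\bu_0=\chi\big((3+x_N)\be_1+w\be_N\big),\qquad\bg=\tfrac13b(x')\big((3+x_N)\be_N-w\be_1\big),
\]
and let $\ff=-\dv e(\bu_0)$ in $D\setminus\Sigma$. On the two sides of $\Sigma$ the vector $e(\bu_0)\be_N$ equals $\bt^\pm=\frac12(\be_1\mp b\be_N)$, and $\bt^--\bt^+=b\be_N=\bg$ there. For $\bv\in W^{1,2}(D\setminus\Sigma)^N$ with traces $\bv^\pm$, integration by parts gives
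\begin{equation}\label{E:parts}
\int_{D\setminus\Sigma}\big(e(\bu_0):e(\bv)-\ff\cdot\bv\big)\dx=\int_\Sigma(\bt^-\cdot\bv^--\bt^+\cdot\bv^+)\,d\Ha .
\end{equation}
We have $\bg\cdot\bu_0\equiv0$, and all competitors have full measure in $D$. So \eqref{E:cal} reads $J=J_0+\|e(\bu-\bu_0)\|_{L^2(\Omega)}^2$, with $J_0$ independent of the structure.

Suppose that $\bu=\bu_0$ for some competitor. Testing with $C_c^\infty(D)^N$ and using \eqref{E:parts} gives $\bg\,\pi_*\mu=\bg\,\Ha|_\Sigma$ in $D$. Let $B$ be a small ball centered on $\Sigma$ in which $b>0$. Then $\pi_*\mu=\Ha|_\Sigma$ in $B$, and so $\Sigma\cap B\subset\partial\Omega$. Hence $\zeta\one_{\{x_N>0\}}\be_1$ is an admissible test field for every $\zeta\in C_c^\infty(B)$. It is orthogonal to $\bg$ on $\Sigma$, so \eqref{E:parts} yields $\int_\Sigma\zeta\,d\Ha=0$, which is absurd. Thus $J>J_0$ on the whole class.

Now divide $\Sigma$ into $n^{N-1}$ equal cubes, and let $F_n$ be the union of the concentric closed cubes of half the side length. Let $\Omega_n=D\setminus F_n$, and let $\mu_n$ be $2^{N-1}\Ha$ on the upper side of $F_n$. Each $\Omega_n$ is inner uniform, hence hyperbolic. The $\Omega_n$ inherit a common John constant from $D\setminus\Sigma$, and the measures are upper and lower regular with constants independent of $n$. We use these constants to define the class. For $\bv_n=\bu(\Omega_n,\mu_n)-\bu_0$, formula \eqref{E:parts} gives
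\[
\|e(\bv_n)\|_{L^2(\Omega_n)}^2=\int_\Sigma\big(2^{N-1}\one_{F_n}\bg\cdot\bv_n^+-\bt^-\cdot\bv_n^-+\bt^+\cdot\bv_n^+\big)\,d\Ha .
\]
By the Korn and trace inequalities in the two halves of $D$, the sequence $(\bv_n)$ is bounded in $W^{1,2}(D\setminus\Sigma)^N$. Along a subsequence, $\bv_n^\pm\to\bv^\pm$ in $L^2(\Sigma)^N$. Since $\bv_n^+=\bv_n^-$ on $\Sigma\setminus F_n$ and $\one_{F_n}\rightharpoonup2^{1-N}<1$, we get $\bv^+=\bv^-$. The right-hand side therefore tends to $\int_\Sigma(\bg-\bt^-+\bt^+)\cdot\bv^+\,d\Ha=0$. Hence $\inf J=J_0$.
\end{proof}

The second example is set in the framework of \cite[Theorem 4]{HMRRT}. Given an open set $G\subset D$, let $\mathcal L$ be the class of Lipschitz domains $\Omega\subset D$ with
\[
\lambda^N(\Omega)=c_v,\qquad\partial\Omega\cap\partial D=\GD,\qquad\partial\Omega\cap D\subset\overline G .
\]
Let $J(\Omega)$ be the compliance of the usual weak solution for the boundary measure $\Ha$. The class used in \cite{HMRRT} is the subclass $\mathcal L(\varepsilon,\hat c)$ of domains which have the $\varepsilon$-cone property and whose moving boundary has area at most $\hat cr^{N-1}$ in every ball of radius $r$ centered on it.

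\begin{proposition}\label{P:Lip}
Let $N\ge2$, $A\xi=\xi+(\operatorname{tr}\xi)\mathrm{Id}$ and $\bg=-\be_N$. There are $D$, $G$, $\GD$, $c_v$ and a bounded $\ff$ such that $J$ has a finite infimum but no minimum on $\mathcal L$. The same holds on $\mathcal L(\varepsilon,\hat c)$ for all sufficiently small $\varepsilon$ and sufficiently large $\hat c$.
\end{proposition}

\begin{proof}
Let $Q$ be the unit ball of $\R^{N-1}$ and $Q'=\frac12Q$. Put
\[
D=Q\times(-1,1),\qquad\Omega_0=Q\times(-1,0),\qquad G=\Omega_0\cup\big(Q'\times(-1,\tfrac12)\big),
\]
$\GD=\partial\Omega_0\cap\partial D$ and $c_v=\lambda^N(\Omega_0)$. For $\Omega\in\mathcal L$ the connected set $D\setminus\overline G$ misses $\partial\Omega$. It cannot lie in $\Omega$, as the top of $D$ is not in $\GD$. So $\Omega\subset\overline G$.

Choose a nonzero radial $\chi\in C_c^\infty(Q')$ with $0\le\chi\le1$, and let $\vartheta=\sqrt{1+\chi^2}$. Let $X\in C^\infty(\overline Q)^{N-1}$ satisfy
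\begin{align*}
X(x')&=\Big(3-\int_0^{x_1}\vartheta(t,x_2,\dots,x_{N-1})\,dt\Big)\be_1&&\text{near }\overline{Q'},\\
X(x')&=(|x'|^{1-N}-1)\,x'/(N-1)&&\text{near }\partial Q .
\end{align*}
Then $q=-\frac12(\vartheta+\dv X)$ belongs to $C_c^\infty(Q\setminus\overline{Q'})$. Choose $p\ge|q|$ in the same space, and a smooth $\zeta\ge0$ which is $0$ near $-1$ and $1$ on $[-\frac12,1]$. The field
\[
\bu_0=\zeta(x_N)\,\big(X+x_N\nabla p,\ -p+x_Nq\big)
\]
vanishes on $\GD$, and $|\bu_0|\ge1$ on $G\setminus\Omega_0$. On $\{x_N=0\}$ we compute
\begin{equation}\label{E:traction}
\sigma(\bu_0)\be_N=(2q+\dv X)\be_N=\vartheta\bg .
\end{equation}
The function $\phi=\bg\cdot\bu_0$ is nonnegative in $D$ and vanishes for $x'\in Q'$. Let $\ff=-\dv\sigma(\bu_0)$ in $\Omega_0$ and $\ff=K\bu_0$ elsewhere, and put
\[
W=2\ff\cdot\bu_0+2\partial_N\phi-\sigma(\bu_0):e(\bu_0).
\]
We fix $K$ so large that $\inf_{G\setminus\Omega_0}W>\sup_{\Omega_0}W$.

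For $\Omega\in\mathcal L$ the divergence theorem gives $\int_{\partial\Omega}\phi\,d\Ha\ge\int_\Omega\partial_N\phi\dx$. By \eqref{E:cal} and the volume constraint,
\begin{equation}\label{E:low}
J(\Omega)\ge\int_\Omega W\dx+a_\Omega(\bu-\bu_0,\bu-\bu_0)\ge\int_{\Omega_0}W\dx=:J_0 .
\end{equation}
The equality $J(\Omega)=J_0$ would force $\Omega=\Omega_0$ and $\bu=\bu_0$. This contradicts \eqref{E:traction}, since $\vartheta\not\equiv1$.

Let $S$ be an odd periodic Lipschitz function with $|S'|=1$ a.e. Put $h_n(x')=\chi(x')S(nx_1)/n$ and $\Omega_n=\{x\in D:x_N<h_n(x')\}$. These domains are uniformly Lipschitz and have volume $c_v$. For large $n$ they belong to one class $\mathcal L(\varepsilon,\hat c)$. Their normal is $\be_N$ wherever $\phi\ne0$, so the first inequality in \eqref{E:low} is an equality for them. Moreover
\[
|h_n|+\big|\sqrt{1+|\nabla h_n|^2}-\vartheta\big|\le C/n .
\]
If $\bv\in W^{1,2}(D)^N$ vanishes on $\GD$, then \eqref{E:traction} gives
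\[
a_{\Omega_0}(\bu_0,\bv)=\int_{\Omega_0}\ff\cdot\bv\dx+\int_Q\vartheta\,\bg\cdot\bv(x',0)\,dx'.
\]
Since $\|\bv(\cdot,h_n)-\bv(\cdot,0)\|_{L^2(Q)}\le Cn^{-1/2}\|\partial_N\bv\|_{L^2(D)}$, it follows that
\[
|\ell_n(\bv)-a_n(\bu_0,\bv)|\le Cn^{-1/2}\|\bv\|_{W^{1,2}(D)}.
\]
Let $\bu_n$ be the solution on $\Omega_n$, and take for $\bv$ an extension of $\bu_n-\bu_0$. The extension and Korn constants of the $\Omega_n$ are bounded \cite{Chenais,DM}, so $a_n(\bu_n-\bu_0,\bu_n-\bu_0)\le C/n$. Hence $J(\Omega_n)\to J_0$.
\end{proof}

\appendix
\section{Estimates on John domains}\label{A:John}

Let $\Omega$ be a $c$-John domain with $D_0\subset\Omega\subset D$, and let $\theta\in W^{1,\infty}(\Omega)^N$ have mean $\theta_{B_0}$ over $B_0$. We quote two inequalities whose constants depend only on $N$, $c$, $r_0$ and $\operatorname{diam}D$. The first is the potential estimate \cite{Resh,Martio}
\begin{equation}\label{E:pot}
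|\theta(x)-\theta_{B_0}|\le C\int_\Omega|\nabla\theta(y)|\,|x-y|^{1-N}dy,\qquad x\in\Omega .
\end{equation}
The second is Korn's inequality \cite{ADM,DRS}: $\|\nabla\theta-S\|_{L^2(\Omega)}\le C\|e(\theta)\|_{L^2(\Omega)}$ for some constant skew-symmetric matrix $S$. Estimating $S$ by \eqref{E:Korn} on $B_0$ turns it into $\|\nabla\theta\|_{L^2(\Omega)}\le C\|\theta\|_\Omega$.

\begin{lemma}\label{L:John}
The class of all structures with $c$-John domains has thin boundary layers. Its members satisfy $E(\Omega)=W^{1,2}(\Omega)^N$ and $\|\ell\|\le C$.
\end{lemma}

\begin{proof}
Let $v(r)=\lambda^N(\{x\in\Omega:\delta_\Omega(x)\le r\})$, $K=4/c$ and $r\le cr_0/2$. If $x\in\Omega$ and $\delta_\Omega(x)\le r$, the point $y=\gamma(2r/c)$ on the John curve of $x$ satisfies $B(y,r)\subset B(x,Kr)\cap\{r<\delta_\Omega\le Kr\}$. Vitali's covering lemma gives $v(r)\le C(v(Kr)-v(r))$, that is, $v(r)\le\frac C{C+1}v(Kr)$. Iteration proves the first claim.

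The right-hand side of \eqref{E:pot} is continuous in $x\in\R^N$, so the estimate extends to $\widehat\Omega$. Fix $N-2<t<d$. The Cauchy--Schwarz inequality gives
\[
|\theta(\xi)-\theta_{B_0}|^2\le C\int_\Omega|\nabla\theta(y)|^2\,|\pi\xi-y|^{-t}dy,\qquad\xi\in\widehat\Omega .
\]
The integrals of $|\cdot-y|^{-t}$ against $\pi_*\mu$ and against $\lambda^N|_D$ are bounded uniformly in $y$. Therefore $\|\theta\|_{L^2(\mu)}+\|\theta\|_{W^{1,2}(\Omega)}\le C\|\theta\|_\Omega$. With \eqref{E:trace} this bounds $\|\ell\|$, and with the density in Theorem~\ref{T:well} it identifies $E(\Omega)$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ADM} G. Acosta, R. G. Dur\'an, M. A. Muschietti, \emph{Solutions of the divergence operator on John domains}, Adv. Math. 206 (2006), 373--401.
\bibitem{AH} D. R. Adams, L. I. Hedberg, \emph{Function Spaces and Potential Theory}, Springer, 1996.
\bibitem{BB} Z. M. Balogh, S. M. Buckley, \emph{Geometric characterizations of Gromov hyperbolicity}, Invent. Math. 153 (2003), 261--301.
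\bibitem{BHK} M. Bonk, J. Heinonen, P. Koskela, \emph{Uniformizing Gromov hyperbolic spaces}, Ast\'erisque 270 (2001).
\bibitem{BV} D. Bucur, N. Varchon, \emph{Boundary variation for a Neumann problem}, Ann. Scuola Norm. Sup. Pisa Cl. Sci. 29 (2000), 807--821.
\bibitem{Chambolle} A. Chambolle, \emph{A density result in two-dimensional linearized elasticity, and applications}, Arch. Ration. Mech. Anal. 167 (2003), 211--233.
\bibitem{CD} A. Chambolle, F. Doveri, \emph{Continuity of Neumann linear elliptic problems on varying two-dimensional bounded open sets}, Comm. Partial Differential Equations 22 (1997), 811--840.
\bibitem{Chenais} D. Chenais, \emph{On the existence of a solution in a domain identification problem}, J. Math. Anal. Appl. 52 (1975), 189--219.
\bibitem{CR} G. Claret, A. Rozanova-Pierrat, \emph{Existence of optimal shapes for heat diffusions across irregular interfaces}, arXiv:2312.01705.
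\bibitem{DRS} L. Diening, M. R\r{u}\v{z}i\v{c}ka, K. Schumacher, \emph{A decomposition technique for John domains}, Ann. Acad. Sci. Fenn. Math. 35 (2010), 87--114.
\bibitem{DLW} H. Du, Q. Li, C. Wang, \emph{Compactness of $M$-uniform domains and optimal thermal insulation problems}, arXiv:2008.11144.
\bibitem{DM} R. G. Dur\'an, M. A. Muschietti, \emph{The Korn inequality for Jones domains}, Electron. J. Differential Equations 2004, No. 127.
\bibitem{FR} M. Fornoni, L. Rondi, \emph{Mosco convergence of Sobolev spaces and Sobolev inequalities for nonsmooth domains}, arXiv:2203.04004.
\bibitem{GV} F. W. Gehring, J. V\"ais\"al\"a, \emph{The coefficients of quasiconformality of domains in space}, Acta Math. 114 (1965), 1--70.
\bibitem{Giacomini} A. Giacomini, \emph{A stability result for Neumann problems in dimension $N\ge3$}, J. Convex Anal. 11 (2004), 41--58.
\bibitem{HMRRT} M. Hinz, F. Magoul\`es, A. Rozanova-Pierrat, M. Rynkovskaya, A. Teplyaev, \emph{On the existence of optimal shapes in architecture}, arXiv:2010.01832.
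\bibitem{HRT1} M. Hinz, A. Rozanova-Pierrat, A. Teplyaev, \emph{Non-Lipschitz uniform domain shape optimization in linear acoustics}, SIAM J. Control Optim. 59 (2021), 1007--1032.
\bibitem{HRT2} M. Hinz, A. Rozanova-Pierrat, A. Teplyaev, \emph{Boundary value problems on non-Lipschitz uniform domains: stability, compactness and the existence of optimal shapes}, Asymptot. Anal. 134 (2023), 25--61; arXiv:2111.01280.
\bibitem{Jones} P. W. Jones, \emph{Quasiconformal mappings and extendability of functions in Sobolev spaces}, Acta Math. 147 (1981), 71--88.
\bibitem{KRZ} P. Koskela, T. Rajala, Y. R.-Y. Zhang, \emph{A density problem for Sobolev spaces on Gromov hyperbolic domains}, Nonlinear Anal. 154 (2017); arXiv:1605.08260.
\bibitem{Martio} O. Martio, \emph{John domains, bi-Lipschitz balls and Poincar\'e inequality}, Rev. Roumaine Math. Pures Appl. 33 (1988), 107--112.
\bibitem{Murat} F. Murat, \emph{The Neumann sieve}, in: Nonlinear Variational Problems, Res. Notes in Math. 127, Pitman, 1985, 24--32.
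\bibitem{Nandi} D. Nandi, \emph{A density result for homogeneous Sobolev spaces}, arXiv:1803.08715.
\bibitem{Resh} Yu. G. Reshetnyak, \emph{Integral representations of differentiable functions in domains with nonsmooth boundary}, Siberian Math. J. 21 (1980), 833--839.
\bibitem{Stein} E. M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, 1970.
\bibitem{Vaisala} J. V\"ais\"al\"a, \emph{Uniform domains}, T\^ohoku Math. J. 40 (1988), 101--118.
\bibitem{Weck} N. Weck, \emph{Local compactness for linear elasticity in irregular domains}, Math. Methods Appl. Sci. 17 (1994), 107--113.
\end{thebibliography}
\end{document}
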